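# Stranded in Flatland: How Gradient Descent with Large Step Sizes Erases a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Galli et al. (2026) observed that gradient descent with the largest step accepted by a line search can drive the sharpness of a network to its global minimum, and then stall at a saddle point where the network guesses at random. They left the cause open. We prove that this collapse occurs, and find its sharp threshold, for two-layer ReLU networks with one output and average pooling over many Gaussian patches. Let $E$ be the amount by which the initial loss exceeds random guessing, and let $\sigma$ be the largest covariance between the labels and one neuron. If $\pi\sigma<E<\pi/4$, up to small margins, an exact equality line search erases the hidden weights at an exponential rate. This holds for every width and every labeling, even from networks that already fit the labels up to their output bias. If $E<\pi\sigma$, the collapsed state is unstable. We also prove that the sharpness falls to its global minimum in smooth pooled networks of any depth and with any number of classes.

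## 1. Introduction

The sharpness of a neural network is the top eigenvalue of the Hessian of its training loss. Gradient descent (GD) with step size $\eta$ tends to hold it near $2/\eta$, a regime known as the edge of stability (Cohen et al., 2021). Larger steps should therefore give flatter solutions, and it is natural to ask what happens when every step is as large as possible.

Galli et al. (2026) ran this experiment. Their equality line search lengthens each step until the loss returns to a reference value. On several architectures, the sharpness fell to the smallest value it can take anywhere in parameter space. The resulting networks were no better than random guessing. Almost all of the gradient sat on the output bias, and the Hessian eigenvalues below the top cluster came in opposite pairs.

This behavior is hard to reconcile with the usual picture. With small steps, GD almost never converges to a strict saddle (Lee et al., 2016). Self-stabilization (Damian et al., 2023) explains why the sharpness follows $2/\eta$, but a line search also makes $\eta$ follow the sharpness, so neither fixes the other. Galli et al. list the following as an open problem:

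*Q: Why do the largest step sizes carry GD to a globally-flat saddle point, and when does this happen?*

Our answer is that the line search conserves the loss. When the loss lies above random guessing, the surplus is stored in an oscillation of the mean output. This oscillation shrinks every ReLU neuron, as weight decay would, until the output bias carries it alone.

We make three contributions.

- For two-layer pooled ReLU networks, we prove that GD converges to a 2-cycle centered at the globally-flat saddle (Theorem 2.3). The result is not local, since it applies to very sharp initial points and to trained networks. It also gives the step size, gradient pattern and paired eigenvalues seen in the experiments.
- We show that the threshold $E=\pi\sigma$ in this theorem is sharp (Proposition 2.4).
- We prove a finite-horizon version for any depth and any number of classes (Theorem 2.6). For arbitrary data and step sizes, we prove an inequality that supports the step size cap proposed by Galli et al. (Proposition 2.7).

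## 2. Large Step Sizes and Where They Lead

We consider networks $F_w=b+h_u$ with output bias $b\in\mathbb R^K$, hidden weights $u$ and parameters $w=(b,u)$. The loss is
$$f(w)=\tfrac12\,\mathbb E\|F_w(x)-y\|^2 .$$
After shifting $b$, we may assume $\mathbb Ey=0$. *Random guessing* then means predicting $0$, which has loss $f_\circ=\frac12\mathbb E\|y\|^2$.

The block of the Hessian $H$ belonging to $b$ is the identity. By interlacing, the top $K$ eigenvalues of $H$ are always at least $1$ (see Galli et al., 2026, Lemma 3.1). Their loss is $2/K$ times ours, so our sharpness $1$ and step size $2$ correspond to their $2/K$ and $K$.

**Definition 2.1 (Equality Line Search).** Let $c\in[0,1)$ and $\delta\in(0,1]$. Given $w_k$ and a reference value $R_k\ge f(w_k)$, let
$$\eta_k^*=\inf\big\{\eta>0:\ f(w_k-\eta\nabla f(w_k))>R_k-c\eta\|\nabla f(w_k)\|^2\big\}.$$
Choose any $\eta_k\in[\delta\eta_k^*,\eta_k^*]$ and set $w_{k+1}=w_k-\eta_k\nabla f(w_k)$. The reference values satisfy $R_0=f(w_0)$ and $f(w_{k+1})\le R_{k+1}\le R_k$. We call $\gamma=c+1-\delta$ the *tolerance* and $E=f(w_0)-f_\circ$ the *excess loss*.

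This is the line search of Galli et al., with the convention that it targets the first equality point along the ray. It allows the reference values of Grippo et al. (1986) and of Zhang & Hager (2004). Small $\gamma$ is the regime in which Galli et al. prove that the steps are large (their Lemma B.9), and $\gamma=0$ is the exact equality line search.

### 2.1 The Globally-Flat Saddle as an Attractor

Let the input consist of $P$ independent patches $x_p\sim\mathcal N(0,I_d)$. The label $y$ is any real random variable on the same probability space with $\mathbb Ey=0$ and $\mathbb Ey^2\le1$. The network has one convolutional ReLU layer, followed by average pooling:
$$F_w(x)=b+\sum_{j=1}^m a_j\phi_{v_j}(x),\qquad \phi_v(x)=\frac1P\sum_{p=1}^P\max\{0,\langle v,x_p\rangle\}.$$
All parameters are trained, and $u=(a_j,v_j)_{j\le m}$. As in automatic differentiation, $H$ is computed with the second derivative of the ReLU set to $0$. We measure the signal in the labels by
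$$\sigma=\max_{\|v\|=1}\big|\mathbb E[y\phi_v]\big|\le P^{-1/2}.$$
The constant predictor $w=0$ is stationary. If $\sigma>0$, it is a strict saddle: along the best single neuron, $f=f_\circ-\frac\sigma2\|u\|^2+O(\|u\|^4)$.

**Assumption 2.2 (Initialization).** At $w_0$, every neuron satisfies $v_j\ne0$ and $|a_j|\le\|v_j\|$. Moreover, $\|w_0\|\le\sqrt P$ and $|\mathbb EF_{w_0}|\ge16/\sqrt P$.

**Theorem 2.3 (Collapse).** *For every $\theta\in(0,\frac12)$ there is a constant $C$, depending only on $\theta$, such that the following holds for all $P\ge C$, all $d$ and $m$, and all labels. Suppose that Assumption 2.2 holds, that $\gamma\le1/P$, and that*
$$\pi\sigma+\frac{\theta}{\sqrt P}\ \le\ E\ \le\ \frac\pi4-\theta .$$
*Let $T$ be the first $k$ with $R_k<R_0-\theta E/20$, and let $k_0=C(1+\|w_0\|)^4E^{-4/3}$. Then $T\ge E/(C\gamma)$, and for all $k_0\le k<T$:*

1. *The hidden weights satisfy $\|u_k\|\le C\exp(-E(k-k_0)/C)$.*
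2. *The step size and the bias satisfy $|\eta_k-2|+|b_k+b_{k+1}|\le C(\gamma+\|u_k\|^2)$.*
3. *The gradient satisfies $\|\nabla_uf(w_k)\|\le\|u_k\|$ and $|\nabla_bf(w_k)|\ge\sqrt E$.*
4. *Up to errors of at most $C\|u_k\|$, the spectrum of $H(w_k)$ consists of the eigenvalue $1$, of $m$ opposite pairs with absolute values in $[\sqrt E/C,\frac12]$, and of zeros.*

*In particular, if $\gamma=0$ then $T=\infty$. The iterates converge to the 2-cycle $(\pm\sqrt{2E},0)$, their consecutive midpoints converge to $w=0$, and the sharpness converges to its global minimum.*

For small $\gamma>0$, the trap lasts for at least order $1/\gamma$ iterations and leaves hidden weights of size $e^{-\Omega(1/\gamma)}$. A finite trap is compatible with the convergence theorem of Galli et al., which requires $c>0$.

Two examples show the range of the theorem when $P$ is large.

- **An untrained network.** Take balanced labels in $\{0,1\}$, and initialize the last layer and its bias at zero. Then $E=1/8$. The network collapses for every such labeling and all nonzero filters with $\|w_0\|\le\sqrt P$.
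- **A trained network.** Let $y=P^{-1/2}\sum_p\langle e,x_p\rangle$ for a unit vector $e$. The two neurons $(a,v)=\pm P^{1/4}(1,e)$ represent $y$ exactly. Start from them with the wrong bias $b=1.1$, so that $E=0.105$. By (A.7) below, one step of about half the accepted length would reduce the loss to $O(1/P)$. The equality line search instead erases both neurons.

The lower bound on $E$ cannot be improved beyond its margin.

**Proposition 2.4 (Sharp Threshold).** *Let $P\ge100$, $\gamma=0$ and $0<E<\pi\sigma$. There is $r_0>0$ with the following property. For every $r_1>0$, some initial point with excess loss $E$ and $\|u_0\|<r_1$ has $\|u_k\|>r_0$ for some $k$.*

The threshold has a simple informal explanation. Near the cycle, the bias multiplies $\|v_j\|+a_j$ alternately by $1-z$ and $1+z$, where $z^2=4E/\pi$. The labels add at most $2\sigma$ to each factor, so two steps give about $1+4(\sigma-E/\pi)$. The oscillation thus acts like weight decay of strength $E/\pi$.

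This local computation does not explain why a trained network should collapse. There the steps are small, and the labels actively sustain the weights. However, any loss saved by fitting the labels is returned to the oscillation, because the total loss is conserved. The stronger oscillation cancels the pull of the labels (Lemmas A.1 and A.3).

Galli et al. report exact collapse for their CNN and residual networks, in which average pooling feeds the last linear layer. They do not find it for their MLP or for vgg11. This agrees with the role that pooling plays here.

### 2.2 Deeper Networks and More Classes

**Assumption 2.5 (Smooth Pooled Network).** The network has $K$ outputs and the form $F_w=b+\frac1P\sum_pW\varphi(\vartheta;x_p)$, with $u=(W,\vartheta)$. The patches are i.i.d. with any fixed law, and $\mathbb E\|y\|^2\le1$. The map $\varphi(\cdot\,;x)$ is $C^2$ and positively homogeneous of degree at least $1$. It and its first two derivatives are bounded on bounded sets, uniformly in $x$.

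For bounded patches, $\varphi$ can be a bias-free network of any depth with activation $\max\{0,t\}^3$.

**Theorem 2.6 (Any Depth).** *Let Assumption 2.5 hold, let $W_0=0$, and fix any $\vartheta_0$. There is a constant $C$ such that the following holds for every $E\in(0,1/C]$ and every horizon $T$. If $P$ is large enough and $\gamma$ is small enough, then for all labels*
$$\sum_{k<T}\Big(\lambda_{\max}(H(w_k))-1+|\eta_k-2|+\|\mathbb E\varphi(\vartheta_k;x_1)\|^2\Big)\le\frac CE .$$

The bound does not depend on $T$. Hence, outside a bounded number of iterations, all of the top $K$ eigenvalues are close to their global minimum. For a nonnegative activation, the last term shows that the last hidden layer dies.

### 2.3 Other Data and Other Step Sizes

The next result needs neither pooling nor a line search. Let $J$ be the Jacobian of $w\mapsto F_w\in L^2$.

**Proposition 2.7.** *Let $h_u$ be positively homogeneous of degree at least $2$ in some block of $u$. Run GD on any data with any positive step sizes. Suppose that for all $k<T$ the numbers $\eta_k$, $f(w_k)$, $f_\circ$ and $\|J(w_k)\|$ are at most $G$, and that $J$ is $\beta$-Lipschitz on $[w_k,w_{k+1}]$, with $0<\beta\le1$. Then, with $C$ depending only on $G$,*
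$$\sum_{k<T}\eta_k\Big(4\big(f(w_k)-f_\circ\big)-\eta_k\|\nabla_bf(w_k)\|^2\Big)\le2\|w_0\|^2+C\beta^{-2/5}+C\beta^{2/5}\sum_{k<T}\eta_k .$$

Suppose that the network has learned nothing, in the sense that no choice of $b$ gives a loss below $f_\circ$. Then $\|\nabla_bf\|^2\le2(f-f_\circ)$, and each summand is at least $2\eta_k(2-\eta_k)(f(w_k)-f_\circ)$. For small $\beta$, such a network can therefore keep a fixed excess loss only if some of its step sizes approach or exceed $2$. This is the value below which Galli et al. cap their steps.

## 3. Related Works

The closest earlier mechanism is the catapult of Lewkowycz et al. (2020), in which a large constant step causes a loss spike that reduces the weight norm. The norm serves as a potential in Wang et al. (2022) and Meltzer & Liu (2023), and Lemma A.1 builds on that idea. Our second potential shrinks quantities that gradient flow would conserve, as in Kreisler et al. (2023), Even et al. (2023) and Josz (2026). These works study convergence to minimizers and the choice among them. In Theorem 2.3 the oscillation persists and removes the fit itself.

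Sharpness reduction through oscillation is analyzed by Arora et al. (2022) and Damian et al. (2023), and modeled by Cohen et al. (2025). MacDonald & Vidal (2026) prove local convergence to 2-cycles near flat *minima*, and Gan (2026) studies the corresponding bifurcation. Our cycle is centered at a saddle and attracts distant points.

Chen et al. (2023) show that gradient noise can attract SGD to saddles with vanishing neurons, whereas our dynamics are deterministic. Ahn et al. (2023) use the mean output of a ReLU network to analyze threshold neurons at the edge of stability. The link between the mean output and the top eigenvalues appears in Karakida et al. (2019). We know of no earlier proof of the collapse observed by Galli et al., or of a threshold for it.

## 4. Conclusion

We proved that the largest admissible steps can erase a ReLU network, including one that has already learned its task. In the two-layer pooled model, the cause is an oscillation of the mean output that the line search keeps alive. It wins against the labels once the excess loss passes $\pi\sigma$.

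The results have limitations. Theorem 2.3 concerns the population loss, one output, large $P$ and an accurate line search. It does not cover the choice $\delta=1/2$ used in most of the experiments of Galli et al., and its constants are not optimized. Theorem 2.6 takes $P$ large after the horizon is fixed, so the labels act only as a perturbation there. A sharp threshold for deep or multi-class ReLU networks remains open.

## A. Mathematical Details and Proofs

The proofs are arranged in the following order.

- A.1 proves a norm inequality for general networks, and A.2 collects estimates for the pooled ReLU network.
- A.3 and A.4 prove Theorem 2.3 and Proposition 2.4.
- A.5 and A.6 prove Theorem 2.6 and Proposition 2.7.

**Notation.** Norms and inner products of random variables are those of $L^2$. We write $r=F-y$, $g=\nabla f=J^Tr$ and $w_\eta=w-\eta g$. A prime denotes a quantity evaluated at $w_\eta$. We split the output into its mean $\rho=\mathbb EF=\nabla_bf$ and its fluctuation $\tilde h=F-\rho$, whose Jacobian is $\tilde J$. Then
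$$f=\tfrac12\|\rho\|^2+\tilde f,\qquad \tilde f=\tfrac12\|\tilde h-y\|^2 .$$

### A.1 The Norm Inequality

**Lemma A.1.** *Let $h_u$ be positively homogeneous of degree $L\ge2$ in a block $\bar u$ of $u$, and let $V=2\|b\|^2+\frac2L\|\bar u\|^2$. Then*
$$\tfrac14\langle\nabla V,g\rangle=f-f_\circ+\tfrac12\|F\|^2,\tag{A.1}$$
$$V'-V\le\eta\big[-4(f-f_\circ)-2\|F\|^2+\eta\|g\|^2+\eta\|\rho\|^2\big].\tag{A.2}$$

*Proof.* Euler's identity gives $J\nabla V=4F$. So the left side of (A.1) is $\langle F-y,F\rangle$, which equals the right side. The function $V$ is quadratic, and the second-order term of $V'-V$ is $\eta^2(2\|\rho\|^2+\frac2L\|\nabla_{\bar u}f\|^2)\le\eta^2(\|\rho\|^2+\|g\|^2)$. ∎

### A.2 Estimates for the Pooled ReLU Network

Put $\varepsilon=P^{-1/2}$, $\kappa=(2\pi)^{-1/2}$, $t_j=\|v_j\|$, $\hat v_j=v_j/t_j$ and $\Lambda=\|u\|^2$. We use Lemma A.1 with $V=2b^2+\Lambda$. Since $\mathbb E\phi_v=\kappa\|v\|$,
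$$\rho=b+\kappa\sum_ja_jt_j,\qquad n:=\nabla\rho=\big(1,(\kappa t_j,\kappa a_j\hat v_j)_j\big),\qquad\mu:=\|n\|^2=1+\kappa^2\Lambda .$$
With $M_j=\mathbb E[r\,\nabla_v\phi_{v_j}]$, we have $\nabla_{a_j}f=\langle M_j,v_j\rangle$ and $\nabla_{v_j}f=a_jM_j$. Let $\mathcal C$ be the set of parameters with $t_j>0$ and $|a_j|\le t_j$ for all $j$.

**Lemma A.2.** *Wherever all $v_j\neq0$, the map $w\mapsto F$ is $C^1$, and*
$$\|\tilde h\|\le\varepsilon\Lambda,\qquad|\langle y,\tilde h\rangle|\le\sigma\Lambda/2,\qquad\|\tilde J\|\le\varepsilon\|u\|.\tag{A.3}$$
*Let $w\in\mathcal C$ and $f(w)\le2$. Then*
$$\|g-\rho n\|\le5.1\,\varepsilon\sqrt\mu,\qquad\|M_j-\kappa\rho\hat v_j\|\le2\varepsilon.\tag{A.4}$$
*If also $\eta\|M_j\|<1$ for all $j$, then $w_\eta\in\mathcal C$ and $\|u'\|\le2\|u\|$. In that case, with $\ell=\eta\|g\|$,*
$$\|n'-n\|\le\ell,\qquad\|\tilde J'-\tilde J\|\le\varepsilon\ell+2\varepsilon\sqrt{\|u\|\ell}.\tag{A.5}$$

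*Proof.* The random vector $B(v)=\nabla_v\phi_v-\kappa\hat v$ is an average of $P$ independent centered vectors. For every unit vector $e$,
$$\mathbb E\langle B(v),e\rangle^2\le\varepsilon^2,\qquad\mathbb E\langle B(v)-B(v'),e\rangle^2\le\varepsilon^2\|\hat v-\hat v'\|.$$
To see the second bound, note that $\langle v,x_1\rangle$ and $\langle v',x_1\rangle$ have different signs with probability $\angle(v,v')/\pi\le\|\hat v-\hat v'\|/2$. This event depends only on the direction of the projection of $x_1$ onto the span of $v$ and $v'$. Conditionally on it, $\langle x_1,e\rangle^2$ therefore has mean at most $2$. Dominated convergence and these bounds give continuous differentiability.

We have $\tilde h=\sum_ja_j\langle B(v_j),v_j\rangle$ and $\tilde J\dot u=\sum_j\langle B(v_j),\dot a_jv_j+a_j\dot v_j\rangle$. Cauchy–Schwarz gives (A.3). For (A.4), use $\|\tilde h-y\|\le2$, $\|u\|\le\sqrt\mu/\kappa$, and the identities
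$$g-\rho n=\tilde J^T(\tilde h-y),\qquad M_j-\kappa\rho\hat v_j=\mathbb E[(\tilde h-y)B(v_j)].$$

Now let $\eta\|M_j\|<1$. Then $\|u'-u\|\le\|u\|$ and $t_j'\ge(1-\eta\|M_j\|)t_j>0$. Also,
$$t_j'^2-a_j'^2=t_j^2-a_j^2+\eta^2\big(a_j^2\|M_j\|^2-\langle M_j,v_j\rangle^2\big)\ge(1-\eta^2\|M_j\|^2)(t_j^2-a_j^2)\ge0.$$
Finally, $\|\hat v_j'-\hat v_j\|\le2\|v_j'-v_j\|/t_j$ and $|a_j|\le t_j$. These give $\|n'-n\|^2\le6\kappa^2\ell^2\le\ell^2$ and
$$\|\tilde J'-\tilde J\|\le\varepsilon\ell+\varepsilon\Big(\sum_j2t_j^2\|\hat v_j'-\hat v_j\|\Big)^{1/2}\le\varepsilon\ell+2\varepsilon\sqrt{\|u\|\ell}.\qquad∎$$

### A.3 Proof of Theorem 2.3

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $\theta$, and $P$ is large in terms of $\theta$. Quantities without an index are evaluated at $w_k$. We write $E_k=f(w_k)-f_\circ$ and $s=R_k-f(w_k)$.

The hypotheses give $\varepsilon\le E/\theta$, $\gamma\le\varepsilon^2$ and $f(w_k)\le R_0<2$, so that $|\rho|\le2$. Since $\sigma\le\varepsilon$, they also give $\pi\sigma\le(1-\theta/4)E$. Hence, whenever $k<T$ and $s\le\theta E/20$,
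$$(1-\theta/10)E\le E_k\le E,\qquad E_k-\pi\sigma\ge\theta E/10.\tag{A.6}$$

The first lemma treats large weights. Let $\tau$ be the tangent of the angle between $g$ and the line spanned by $n$.

**Lemma A.3 (Sharp Phase).** *There is $A\ge1$, depending only on $\theta$, with the following property. Let $k<T$, $w_k\in\mathcal C$, $V\le2P$ and $\Lambda\ge AE^{1/3}$. Suppose that*
$$\tau\le\tfrac12,\qquad s\le10\gamma\|g\|^2/\mu.\tag{$*$}$$
*Then $w_{k+1}\in\mathcal C$, condition $(*)$ holds at iteration $k+1$, and*
$$R_k-f(w_{k+1})=O(\gamma),\qquad V(w_{k+1})\le V(w_k)-\frac{E\Lambda}{C\mu^2}.$$

*Proof.* No constant in this proof depends on $A$. Put
$$\omega=A^{-1}+\varepsilon^{1/4},\qquad\bar\rho=|\rho|+\varepsilon,\qquad\nu=\varepsilon+E/\mu.$$
We take $A$ and $P$ large, so that $\omega$ is as small as needed. By (A.4), $\|g\|=O(\bar\rho\sqrt\mu)$. Thus $s=O(\varepsilon^2)$, and (A.6) holds. By (A.3),
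$$\rho^2=2E_k+2\langle y,\tilde h\rangle-\|\tilde h\|^2\le2E_k+\min\{\sigma\Lambda,\,2\|\tilde h\|\}.\tag{$**$}$$
It follows that $\bar\rho^2=O(\mu\nu)$. Since $\mu\ge\kappa^2A\sqrt E$, it also follows that $\bar\rho/\mu=O(\omega)$.

**Step 1: the loss along the ray.** Let $0\le\eta\le3/\mu$. Then $\eta\|M_j\|=O(\omega)$, so Lemma A.2 applies, with $\ell=O(\bar\rho/\sqrt\mu)$. Integrating (A.3) and (A.5) along the segment gives
$$\rho'=\rho-\eta\langle n,g\rangle+O(\ell^2),\qquad\|\tilde h'-\tilde h\|\le2\varepsilon\|u\|\ell=O(\varepsilon\bar\rho).\tag{A.7}$$
We estimate the two parts of $\nabla f=\rho n+\nabla\tilde f$ separately. For the first,
$$\|\rho'n'-\rho n+\eta\langle n,g\rangle n\|=O(\ell^2\sqrt\mu+\bar\rho\ell)=O(\omega)\|g\|.$$
For the second, (A.3), (A.5) and (A.7) give
$$\|\nabla\tilde f'-\nabla\tilde f\|=O\big(\varepsilon^2\mu\ell+\varepsilon\ell+\varepsilon\sqrt{\|u\|\ell}\big)=O\big(\varepsilon+\varepsilon(\sqrt\mu\|g\|)^{-1/2}\big)\|g\|.$$

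To use this bound we need a lower bound on $\|g\|$. We have $|b|\le1/\varepsilon$ because $V\le2P$, and $|b|\le|\rho|+\Lambda=O(\mu)$. Hence $\|w\|=O(\sqrt{\mu/\varepsilon})$. By (A.1), $\|w\|\|g\|\ge E_k$, so $\sqrt\mu\|g\|\ge\varepsilon^{3/2}/C$. The second part is therefore $O(\varepsilon^{1/4})\|g\|$. Altogether,
$$\|\nabla f(w_\eta)-g+\eta\langle n,g\rangle n\|=O(\omega)\|g\|,\tag{A.8}$$
and, after integration,
$$f(w_\eta)=f(w_k)+\eta\|g\|^2\Big(\frac{\eta\mu}{2(1+\tau^2)}-1+O(\omega)\Big).$$

**Step 2: condition $(*)$ persists.** The last formula and $(*)$ show that $\eta_k^*\mu$ and $\eta_k\mu$ both equal $2(1+\tau^2)+O(\omega)$. In particular, they lie in $[1,3]$. From now on, $\eta=\eta_k$.

By (A.8), up to an error $O(\omega)\|g\|$, the step multiplies the component of $g$ along $n$ by $-(1+2\tau^2)$ and preserves the orthogonal component. Since $\|n'-n\|=O(\omega)\|n\|$, we obtain
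$$\tau'\le\frac\tau{1+2\tau^2}+O(\omega)\le\frac13+O(\omega)\le\frac12,\qquad\frac{\|g'\|^2}{\mu'}\ge0.9\,\frac{\|g\|^2}\mu .$$
The line search condition holds with equality at $\eta_k^*$. By (A.8), the slope of $f$ along the ray is at most $3\|g\|^2$ in absolute value. Therefore
$$R_k-f(w_{k+1})\le\big(3(1-\delta)+c\big)\eta_k^*\|g\|^2\le9\gamma\|g\|^2/\mu=O(\gamma).$$
As $R_{k+1}\le R_k$, condition $(*)$ holds at iteration $k+1$.

**Step 3: the norm decreases.** We have $f'\le f+s$, and $|\tilde f'-\tilde f|=O(\varepsilon\bar\rho)$ by (A.7). Thus $|\rho'|\le|\rho|+O(\varepsilon)$. On the other hand, (A.4) and (A.7) give $\rho'=(1-\eta\mu)\rho+O(\nu)$. Hence $\eta\mu|\rho|\le2|\rho|+O(\nu)$, and so
$$\eta\|g\|^2\le2\rho^2+O(\nu\bar\rho),\qquad\eta\rho^2\le2\rho^2/\mu+O(\nu\bar\rho).$$
Insert these bounds in (A.2), with $\|F\|^2=\rho^2+\|\tilde h\|^2$. The terms $2\rho^2$ cancel. Using $(**)$ and $2\pi\kappa^2=1$, we get
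$$\begin{aligned}\frac{V'-V}\eta&\le-4E_k+\frac{4E_k+2\sigma\Lambda}\mu-2\|\tilde h\|^2+C\nu\bar\rho\\&=-\frac{4\kappa^2\Lambda}\mu(E_k-\pi\sigma)-2\|\tilde h\|^2+C\nu\bar\rho.\end{aligned}$$
By $(**)$, $\bar\rho=O(\sqrt E+\|\tilde h\|^{1/2})$. Young's inequality and $\nu=O(E)$ then give
$$C\nu\bar\rho\le2\|\tilde h\|^2+O(\nu\sqrt E+\nu^{4/3})\le2\|\tilde h\|^2+O(\nu E^{1/3}).$$
Finally,
$$\mu\nu E^{1/3}=O(E^{4/3}+\varepsilon^{1/3}E\Lambda)=O(\omega E\Lambda).$$
For small $\omega$, (A.6) gives $V'-V\le-\eta E\Lambda/(C\mu)$. Since $\eta\ge1/\mu$, the lemma follows. ∎

We now fix $A$, and later constants may depend on it. For small weights we use a second potential. Put $p_j=t_j+a_j$ and $q_j=t_j-a_j$, which are nonnegative on $\mathcal C$, and let
$$Y=\sum_j\big(p_j^2e^{-2\kappa b}+q_j^2e^{2\kappa b}\big).$$
If $\Lambda<AE^{1/3}$, then $|b|\le2+A$. In that case $Y\le A_1E^{1/3}$, where $A_1=2Ae^{2\kappa(2+A)}$.

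**Lemma A.4 (Flat Phase).** *Let $k<T$, $w_k\in\mathcal C$, $Y\le A_1E^{1/3}$ and $s\le\varepsilon E$. Then $Y/C\le\Lambda\le CY$, $w_{k+1}\in\mathcal C$, and*
$$\eta_k=2+O(\gamma+s/E+\Lambda),\qquad R_k-f(w_{k+1})=O(\gamma E),\qquad Y(w_{k+1})\le(1-E/C)\,Y(w_k).$$

*Proof.* We have $\rho=b+\frac\kappa4\sum_j(p_j^2-q_j^2)$. If $b\ge0$, then $\sum_jq_j^2\le Y$, so $b\le2+Y$. The case $b\le0$ is symmetric. Thus $b=O(1)$, the numbers $Y$ and $\Lambda$ are comparable, and $\Lambda=O(E^{1/3})$.

In this proof, put $\omega=\gamma+s/E+\varepsilon\Lambda/E$, which is $O(\varepsilon^{1/3})$. By (A.3), $\tilde f=f_\circ+O(\varepsilon\Lambda)$. Hence
$$\rho^2=2E_k(1+O(\omega))\ge E,\qquad|\rho|\le\|g\|=O(\sqrt E).\tag{A.9}$$

**Step 1: the motion of one neuron.** Let $0\le\eta\le2+\theta/2$ and $z=\kappa\eta\rho$. The upper bound on $E$ gives
$$z^2\le(1+\theta/4)^2(1-4\theta/\pi)+O(\omega)\le1-\theta/2.$$
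So $\eta\|M_j\|\le1-\theta/5$, and Lemma A.2 applies. Let $z_j=\eta\langle M_j,\hat v_j\rangle$. Then
$$|z_j-z|=\eta\,|\langle\tilde h-y,\phi_{\hat v_j}-\kappa\rangle|\le\eta\sigma+O(\varepsilon^2).$$
The component of $v_j'$ along $\hat v_j$ is $t_j-z_ja_j\ge\theta t_j/5$. Its orthogonal component has norm $O(\varepsilon t_j)$, by (A.4). Therefore
$$a_j'=a_j-z_jt_j,\qquad t_j'=t_j-z_ja_j+O(\varepsilon^2t_j).\tag{A.10}$$

**Step 2: the step size.** Summing (A.10) over the neurons gives $\rho'=(1-X)\rho+O(\varepsilon\Lambda)$, where
$$X=\eta\Big(1+\kappa^2\Big(\Lambda-z\sum_ja_jt_j\Big)\Big)\in[\eta,\ \eta(1+\Lambda)].$$
Consequently,
$$f(w_\eta)-R_k+c\eta\|g\|^2=\tfrac12\rho^2\big[X(X-2)+O(\omega)\big].$$
This is positive at $\eta=2+\theta/2$, so $\eta_k^*\le2+\theta/2$.

By (A.3) and (A.5), $\|\nabla f(w_\eta)-g\|=O(\eta\|g\|+\varepsilon)$. By (A.9), this is $O(\eta+\sqrt\varepsilon)\|g\|$. All $\eta\le1/C$ therefore satisfy $f(w_\eta)\le f(w_k)-\frac\eta2\|g\|^2$ and are accepted. So $\eta_k^*\ge1/C$.

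The bracket above vanishes at $\eta_k^*$, which forces $X=2+O(\omega)$ there. This proves the formula for $\eta_k$. The slope of $f$ along the ray is $O(\|g\|^2)$, so $R_k-f(w_{k+1})=O(\gamma E)$, as in Step 2 of Lemma A.3.

**Step 3: contraction.** Let $\eta=\eta_k$. By (A.10),
$$0\le p_j'\le(1-z+\eta\sigma)p_j+C\varepsilon^2t_j,\qquad0\le q_j'\le(1+z+\eta\sigma)q_j+C\varepsilon^2t_j.$$
The bias satisfies $\kappa b'=\kappa b-z$. Moreover,
$$1-(1\mp z)e^{\pm z}=z^2\int_0^1\xi e^{\pm z\xi}\,d\xi\ge\tfrac12z^2e^{-|z|}.$$
The triangle inequality now gives $\sqrt{Y'}\le(1-D+C\varepsilon^2)\sqrt Y$, where
$$D=\tfrac12z^2e^{-|z|}-\eta\sigma e^{|z|}=\frac\eta\pi\Big(\frac{\eta\rho^2}4e^{-|z|}-\pi\sigma e^{|z|}\Big).$$

We have $\eta=2+O(E^{1/3})$, $\omega=O(E^{1/3})$ and $z=O(\sqrt E)$. The last bracket is therefore $E_k-\pi\sigma+O(E^{4/3})$. By (A.6), it is at least $\theta E/20$ when $E$ is below a constant $E_*$ that depends only on $\theta$. When $E\ge E_*$, the first term of the bracket is at least $E/C$ and the second is $O(\varepsilon)$. In both cases $D-C\varepsilon^2\ge E/C$ for large $P$. ∎

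*Proof of Theorem 2.3.* At $k=0$ we have $s=0$ and $V\le2P$. By (A.4) and Assumption 2.2, $\tau\le5.1/10.9<\frac12$. So Lemma A.3 applies as long as $k<T$ and $\Lambda\ge AE^{1/3}$.

In each such iteration, $\Lambda/\mu\ge E^{1/3}/2$ and $\mu\le1+V(w_0)$. Hence $V$ falls by at least $E^{4/3}/(C(1+V(w_0)))$. Since $V\ge0$, there are at most $k_0$ such iterations.

Suppose that this phase ends at some $k_1<T$. At $k_1$ we have $Y\le A_1E^{1/3}$, and $(*)$, (A.3) and (A.4) give $s=O(\gamma\bar\rho^2)=O(\gamma E)$. By induction, Lemma A.4 applies for all $k_1\le k<T$, with $s=O(\gamma E)\le\varepsilon E$.

In both phases, $R_k-R_{k+1}\le R_k-f(w_{k+1})=O(\gamma)$, which gives the bound on $T$. The four claims follow in turn.

1. The potential $Y$ contracts and is comparable to $\Lambda$.
2. Use the formula for $\eta_k$, together with $b_k+b_{k+1}=(2-\eta_k)\rho+O(\Lambda)$.
3. By (A.4) and (A.9), $|\rho|\ge\sqrt E$ and $\|M_j\|=\kappa|\rho|+O(\varepsilon)\in[\sqrt E/C,\frac12]$.
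4. The Hessian is $J^TJ$ plus one diagonal block $\left(\begin{smallmatrix}0&M_j^T\\M_j&0\end{smallmatrix}\right)$ for each neuron. The nonzero eigenvalues of that block are $\pm\|M_j\|$. The matrix $J^TJ$ differs from the projection onto the bias coordinate by $O(\|u\|)$ in norm. Weyl's inequality completes the claim.

If $\gamma=0$, then $f(w_k)=R_0$ for all $k$. Since $u_k\to0$, we get $b_k^2\to2E$, and the signs of $b_k$ eventually alternate by claim 2. ∎

### A.4 Proof of Proposition 2.4

After changing the signs of $y$, $b$ and all $a_j$ if necessary, there is a unit vector $e$ with $\mathbb E[y\phi_e]=\sigma$. Start from $a_j=0$, $v_j=te$ and $b=\sqrt{2E}$, with $t>0$ arbitrarily small. The excess loss is $E$. Constants in this proof may depend on $E$.

The function $v\mapsto\mathbb E[y\phi_v]$ is $C^1$ away from $0$, homogeneous of degree $1$, and maximal on the sphere at $e$. Its gradient at $e$ is therefore $\sigma e$. While all filters are positive multiples of $e$, the output $F$ depends only on the variables $\langle e,x_p\rangle$. So $\mathbb E[F\nabla_v\phi_e]$ is parallel to $e$ as well, and
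$$M_j=\big(\kappa b-\sigma+O(\Lambda)\big)e.$$

Suppose that $\|u_k\|\le r_0$ for all $k$, with $r_0$ small. On the ray up to $\eta=2.2$, we have $f=f_\circ+\frac12b^2+O(r_0^2)$ and $\nabla f=(b,0)+O(r_0)$. The loss is conserved, so $\eta_k=2+O(r_0^2)$ and $b_k=(-1)^k\sqrt{2E}+O(r_0^2)$. Thus
$$z_j:=\eta_k\langle M_j,e\rangle=(-1)^k\,2\sqrt{E/\pi}-2\sigma+O(r_0^2).$$
Since $E/\pi<\sigma\le0.1$, we have $|z_j|<0.9$. By induction the iterates stay in $\mathcal C$, the filters remain positive multiples of $e$, and $p_j'=(1-z_j)p_j$.

Every two steps multiply $p_j$ by $(1+2\sigma)^2-4E/\pi+O(r_0^2)$. For small $r_0$, this exceeds a constant larger than $1$, which contradicts $\|u_k\|\le r_0$. ∎

### A.5 Proof of Theorem 2.6

We use Lemma A.1 with $\bar u=u$. Note that $E=\frac12\|b_0\|^2$, so $V(w_0)\le\|\vartheta_0\|^2+4$. We work in the set of points within distance $1$ of $\{V\le\|\vartheta_0\|^2+5\}$.

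Constants depend on this set and on the network, but not on $E$, $T$, $P$ or the labels. We write $o(1)$ for terms that vanish, uniformly in the labels, as $P\to\infty$ and $\gamma\to0$ with $E$ and $T$ fixed.

On our set, $\tilde h$ and its first two derivatives are averages of $P$ independent, bounded, centered variables. Hence $\tilde f-f_\circ$ and its first two derivatives are $o(1)$. Let $\bar\varphi=\mathbb E\varphi(\vartheta;x_1)$, and let $S$ be the Jacobian of $u\mapsto W\bar\varphi$. Then
$$\rho=b+W\bar\varphi,\qquad g=(\rho,S^T\rho)+o(1).$$

Let $e=b_0/\|b_0\|$ and $\Pi=I-ee^T$. We prove by induction on $k\le T$ that
$$V(w_k)\le V(w_0)+o(1),\qquad f(w_k)=R_0+o(1),\qquad\|\Pi b_k\|+\|\Pi W_k\|=o(1).$$
These hold at $k=0$. If they hold at $k$, then $\rho=\pm\sqrt{2E}\,e+o(1)$. With $q=\|S^Te\|^2\ge\|\bar\varphi\|^2$, we also have
$$SS^T=\|\bar\varphi\|^2I+W(D\bar\varphi)(D\bar\varphi)^TW^T=q\,ee^T+\|\bar\varphi\|^2\Pi+o(1).$$

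For small $E$, the ray up to $\eta=3$ stays in our set. Since $\rho$ is linear in $b$, Taylor's theorem gives
$$\rho'=\big(1-\eta(1+q)\big)\rho+O(Eq)+o(1).$$
So $\eta=3$ is rejected. All $\eta\le1/C$ are accepted, because the Hessian is bounded. At $\eta_k^*$ we have $\|\rho'\|=\|\rho\|+o(1)$. For small $E$, it follows that
$$\eta_k(1+q)=2+O(\sqrt E\,q)+o(1),\qquad f(w_{k+1})=R_0+o(1).$$
Now (A.2) gives
$$V(w_{k+1})-V(w_k)\le2E\eta_k\big(-4+\eta_k(1+q)+\eta_k\big)+o(1)\le-\frac{Eq}C+o(1).$$
The updates of $\Pi b$ and $\Pi W$ are $-\eta_k\Pi\rho$ and $-\eta_k\Pi\rho\,\bar\varphi^T+o(1)$, and both are $o(1)$. This closes the induction. Summing over $k$ gives $\sum_{k<T}q_k\le C/E$.

It remains to bound each term in the theorem by $Cq+o(1)$. This is clear for $|\eta_k-2|$ and $\|\bar\varphi\|^2$. For the sharpness, note that the second derivatives of $\rho$ involve only $u$, and that they contribute $O(\sqrt E)\le\frac12$ to $H$. For a unit vector $\dot w=(\dot b,\dot u)$, we therefore have
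$$\dot w^TH\dot w\le\big(\|\dot b\|+\sqrt q\,\|\dot u\|\big)^2+\tfrac12\|\dot u\|^2+o(1)\le1+2q+o(1).\qquad∎$$

### A.6 Proof of Proposition 2.7

Constants here depend only on $G$. Let $\Theta=JJ^T$ and $\alpha=\beta^{2/5}$, and define
$$N=\big\langle F+y,(\Theta+\alpha)^{-1}(F+y)\big\rangle=\max_\lambda\big\{2\langle\lambda,F+y\rangle-\|J^T\lambda\|^2-\alpha\|\lambda\|^2\big\}.$$
For one step, put $Z=F+y-\eta\Theta r$ and $\lambda=(\Theta+\alpha)^{-1}Z$. Then $\|\lambda\|=O(\alpha^{-1})$ and $\|J^T\lambda\|=O(\alpha^{-1/2})$. Moreover, $F'+y=Z+O(\beta\eta)$ and $J'=J+O(\beta\eta)$. We test the maximum defining $N'$ with this $\lambda$. Since $\beta\alpha^{-3/2}=\alpha$, we get
$$N'\ge\big\langle Z,(\Theta+\alpha)^{-1}Z\big\rangle-O(\alpha\eta).$$
The operator $Q=\Theta(\Theta+\alpha)^{-1}$ satisfies $0\preceq Q\preceq I$ and $Q\Theta\succeq\Theta-\alpha$. Therefore
$$\begin{aligned}N'-N&\ge-2\eta\big\langle F+y,Q(F-y)\big\rangle+\eta^2\langle r,Q\Theta r\rangle-O(\alpha\eta)\\&\ge-2\eta\|F\|^2+\eta^2\|g\|^2-O(\alpha\eta).\end{aligned}$$
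Subtracting this from (A.2) gives
$$(V-N)'-(V-N)\le-\eta\big(4(f-f_\circ)-\eta\|\rho\|^2\big)+O(\alpha\eta).$$
Sum over $k<T$, and use $V\ge0$, $V(w_0)\le2\|w_0\|^2$ and $0\le N\le C/\alpha$. ∎
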